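# Localization of the Error in Matrix Completion: Primal and Dual Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out analysis shows that the iterates of Projected Gradient Descent (PGD) for matrix completion stay incoherent. In this paper we ask whether their *error* stays incoherent too, and we show that it does not. Take a $d\times d$ matrix of fixed rank $r$, incoherence $\mu$ and condition number. Observe its entries with probability $p$, where $(\log d)/d\ll p\le 1/2$, and use the step size $1/p$. After $t\le\log d$ iterations, the number of rows and columns that carry the error is $d^{1+o(1)}e^{-t}$. From then on it is $d^{o(1)}$. This law depends neither on the matrix nor on $p$. It also holds for the iteration that builds the dual certificate of nuclear norm minimization (NNM).

The rows that retain the error determine how well the algorithm performs. We find the exact entrywise convergence rate, with upper and lower bounds valid from the first iteration. The worst-case threshold for incoherence of the iterates is $\mu r\log d/(2\log 2-1)$ observations per row. With the shorter step $2/(ep)$, PGD converges from $(1+o(1))\mu r\log d$ observations per row, which is the information-theoretic limit including its constant.

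## 1 Introduction

In matrix completion one observes a low-rank matrix $M^*=U\Lambda U^T$ on a random set $\Omega$ of entries. Iterative methods reuse these entries at every step. Ding and Chen [9] developed a leave-one-out analysis that controls such methods entry by entry, and applied it to two iterations.

**Projected gradient descent.** Let $\Pi_\Omega$ zero out the unobserved entries, and let $\mathcal P_r$ be the best rank-$r$ approximation. PGD, also called Singular Value Projection [14], is
$$M^0=0,\qquad M^{t+1}=\mathcal P_r\big(M^t-\eta\,\Pi_\Omega(M^t-M^*)\big).\tag{1}$$

**The dual iteration of NNM.** Let $\mathcal P_{\mathcal T}$ project onto the tangent space at $M^*$, and put $\mathcal H_\Omega=\mathcal I-p^{-1}\Pi_\Omega$. Without the warm start used in [9], the iteration is
$$Z^0=U\,\mathrm{sign}(\Lambda)U^T,\qquad Z^{t+1}=\mathcal P_{\mathcal T}\mathcal H_\Omega(Z^t).\tag{2}$$
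Its iterates are the terms of the Neumann series of Candès and Recht [6].

The bounds of [9] compare the largest entry of the error with a prescribed geometric sequence. They do not compare it with a typical entry of the same error. This leaves a basic question: *is the error spread over the matrix, as $M^*$ is?* The answer matters because $p^{-1/2}\Pi_\Omega$ is a near-isometry only on well-spread matrices. The original argument for PGD [14] needs this property for $M^t-M^*$ and $M^{t+1}-M^t$.

### 1.1 Our contributions

#### 1.1.1 Localization

Up to factors $d^{o(1)}$, each iteration divides the number of rows that carry the error by $e$ (Theorem 2). After $\log d$ iterations the error is localized, and it remains so. Both $M^t-M^*$ and $M^{t+1}-M^t$ then have incoherence parameter $d^{1-o(1)}$, essentially the largest possible. This holds with high probability for every matrix in our model.

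#### 1.1.2 Exact rates and thresholds

For $\eta=1/p$, we give an explicit number $\rho$ such that the entrywise error decays like $((1+o(1))\rho)^t$ at all times (Theorem 1). The equation $\rho=1$ gives a sharp sampling threshold for each matrix. Failure at this threshold is caused by rows with too *many* observations. A shorter step tolerates such rows, and $\eta=2/(ep)$ reaches the information-theoretic limit (Theorem 3).

### 1.2 Discussion

Our results show a limit of implicit regularization: it protects the iterates but not their error. They also explain why the time $\log d$, which appears in the sharper half of [9, Theorem 1], is a natural one for this algorithm.

We keep the rank, incoherence and condition number fixed as $d\to\infty$. We do not decide whether the error ends on a single row. Below the threshold we prove that the dual iteration diverges and that PGD loses incoherence, but not that PGD diverges.

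**Paper organization.** Section 2 reviews related work and Section 3 states the theorems. Section 4 presents the technique, and Sections 5–7 prove the theorems. The appendices contain the proofs of the lemmas.

## 2 Related work and comparison

Leave-one-out arguments for low-rank problems were developed in [1, 9, 16, 22]. We borrow three ideas from [9]: the leave-one-out sequences, the splitting of their differences into a Lipschitz term and a discrepancy term, and the switch to a Frobenius norm argument at late times. Our results differ from earlier ones in three ways.

1. Wang and Wei [20] improved the sample complexity of PGD. The optimal order $\mu r d\log d$ is now known for NNM [12, 21] and for a nonconvex continuation method [13]; see also [4]. These results allow growing rank. They give upper bounds with large or unspecified constants, and they do not describe the shape of the error.

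2. Vu, Chunikhina and Raich [19] express the *local* rate of PGD with unit step as an eigenvalue, and study it when the rank is proportional to $d$. We follow the trajectory from $M^0=0$. A lower bound then requires proof that this trajectory excites the slow modes.

3. In rank one, the linearized iteration is a relative of a random graph Laplacian. The extreme eigenvalues of such matrices are governed by their diagonal [3, 5], and localization at vertices of unusual degree is known for adjacency matrices [2]. Our exponents come from the same optimization as in the random energy model [8] and in intermittency for the parabolic Anderson model [10]. What we add is control of the polynomially small spectral weights of a nonlinear trajectory that depends on the same data as the operator.

## 3 Problem setup and main theorems

**Notations.** We write $A_i$ for the $i$-th row of $A$, viewed as a column vector, and $A_S$ for the rows in a set $S$. The Euclidean norm is $|\cdot|$. The operator, Frobenius, entrywise and maximum row norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$. The entrywise product is $\circ$. Logarithms are natural, and $\ell:=\log d$.

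### 3.1 Matrix completion setup

If a symmetric matrix $A$ has rank $k$ and $F$ is an orthonormal basis of its range, its incoherence parameter is $\mu(A):=(d/k)\|F\|_{2,\infty}^2$.

**Model 1.** The matrix $M^*=U\Lambda U^T$ is symmetric of rank $r$, with $\mu(M^*)\le\mu$ and nonzero singular values in $[1/\kappa,1]$. The indicators $\delta_{ij}=\delta_{ji}$ of $\Omega$ are independent Bernoulli$(p)$ variables for $i\le j$, and $\ell\le pd\le d/2$.

We do not assume $M^*\succeq0$, so rectangular matrices of bounded aspect ratio are covered by symmetric dilation. The tangent space is $\mathcal T=\{UA^T+AU^T\}$. Ties in $\mathcal P_r$ are broken by a fixed choice of eigenvectors.

We fix $r,\mu,\kappa$ and $\zeta\in(0,1)$, and let $d\to\infty$, with $M^*$ and $p$ varying freely. Positive constants $c,C$ depend only on fixed parameters. *With high probability* (w.h.p.) means with probability $1-o(1)$.

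Put $V:=\sqrt d\,U$, so that $|V_i|^2\le\mu r$ and $\frac1d\sum_iV_iV_i^T=I$. With $\phi(s):=e^s-1-s$, define $J$ and $\rho>0$ by
$$J(x):=\min_{|a|=1}\ \sup_{s\ge0}\Big\{sx-\frac1d\sum_j\phi\big(s\langle V_j,a\rangle^2\big)\Big\},\qquad J(\rho)=\frac{(1-p)\ell}{pd}.\tag{3}$$
Let $\psi(x):=(1+x)\log(1+x)-x$ and $m_4:=\max_{|a|=1}\frac1d\sum_j\langle V_j,a\rangle^4$. Appendix A.1 shows that $\rho$ is well defined and that
$$\frac{\psi}{\mu r}\le J\le\psi,\qquad\qquad \rho\sim\sqrt{\frac{2m_4(1-p)\ell}{pd}}\quad\text{if }pd/\ell\to\infty.\tag{4}$$
Equality $J=\psi/(\mu r)$ holds for the *block example*, whose nonzero entries form $r$ constant diagonal blocks of size $d/(\mu r)$.

### 3.2 Analysis of the primal and dual errors

In Theorems 1 and 2, $D^t$ denotes either the error $M^t-M^*$ of (1) with $\eta=1/p$, or the dual iterate $Z^t$.

**Theorem 1 (Exact rate).** *Under Model 1:*

*(a) If $\rho\le1-\zeta$, there are deterministic $\rho_\pm=(1\pm o(1))\rho$ such that w.h.p.*
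$$c\,\rho_-^t\le d\,\|D^t\|_\infty\le C\rho_+^t\qquad\text{for all }t\ge0 .$$

*(b) If $\rho\ge1+\zeta$, then w.h.p. $\|Z^t\|_F\to\infty$ as $t\to\infty$. Moreover, $\sup_{t\ge1}\mu(M^t)\to\infty$ in probability.*

For fixed $\beta\in(0,1)$, let $N_\beta(D)$ be the least size of an index set whose rows and columns together contain at least a fraction $\beta$ of $\|D\|_F^2$.

**Theorem 2 (Localization).** *Under Model 1:*

*(a) If $pd/\ell\to\infty$, then w.h.p., uniformly over $1\le t\le\ell$,*
$$N_\beta(D^t)=d^{1+o(1)}e^{-t},\qquad \|D^t\|_F=d^{o(1)}\rho^t\Big(\frac{t}{e\ell}\Big)^{t/2}.$$

*(b) If $\rho\le1-\zeta$, then w.h.p., uniformly over all $t\ge\ell$ with $\rho^t\le d^{-2/3}$,*
$$N_\beta(D^t)=d^{o(1)},\qquad \|D^t\|_F=d^{-1/2}\big((1+o(1))\rho\big)^t,$$
*and both $\mu(D^t)$ and $\mu(D^{t+1}-D^t)$ equal $d^{1-o(1)}$.*

#### 3.2.1 Discussion and comparison

If $\rho\le1/2$, Theorem 2(b) covers every $t\ge\ell$. When $pd\asymp\ell$, the error is still only polynomially small at that time.

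In the setting of Theorem 2(a), the largest entry of the error exceeds its root-mean-square entry by the factor $d^{o(1)}(e\ell/t)^{t/2}$. This factor reaches $d^{1/2+o(1)}$ at $t=\ell$.

The theorem also measures the cost of reusing data. With a fresh copy of $\Omega$ at each step, a variance computation gives $\mathbb E\|Z^t\|_F^2\le r(C/pd)^t$. With a single copy, $\|Z^t\|_F^2\ge d^{-o(1)}(ct/pd)^t$ for $t\le\ell$.

By Theorem 1 and Lemma 1(i) below, the iterates stay incoherent above the threshold $pd=\ell/J(1)$ and lose incoherence below it. By (4), the worst-case threshold is
$$pd=\frac{\mu r\log d}{2\log2-1}\approx2.589\,\mu r\log d .$$

### 3.3 Analysis of a shorter step

**Theorem 3 (Optimal constant).** *Under Model 1, if $pd\ge(1+\zeta)\mu r\log d$, then w.h.p. PGD with $\eta=2/(ep)$ satisfies $d\|M^t-M^*\|_\infty\le C(1-c)^t$ for all $t\ge0$.*

#### 3.3.1 Discussion and comparison

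No algorithm has a better worst-case constant, by the argument of Candès and Tao [7]. If $pd\le(1-\zeta)\mu r\ell$, then w.h.p. some index of the block example has no off-diagonal observation in its block. Changing the sign of its row and column gives a different matrix with the same parameters and the same observations.

| Work | Method | Sufficient $pd/\log d$ | Error bound |
|---|---|---|---|
| [9] | PGD, $\eta=1/p$ | $O(\kappa^6\mu^4r^6)$ | upper |
| [13] | smooth continuation | $O(\mu r)$ | upper |
| **Theorem 1** | PGD, $\eta=1/p$ | $2.589\,\mu r$ | upper and lower |
| **Theorem 3** | PGD, $\eta=2/(ep)$ | $(1+\zeta)\mu r$ | upper |

The first two rows allow $r,\mu,\kappa$ to grow with $d$, whereas ours do not.

## 4 Leave-one-out analysis of spectral filters

This section presents the tools. The lemmas are proved in Appendix A.

### 4.1 Row coordinates

Let $\varepsilon:=(pd)^{-1/2}$ and $W_{ij}:=(1-\delta_{ij}/p)/d$, so that $\mathcal H_\Omega(D)=W\circ(dD)$. For $A,B,F\in\mathbb R^{d\times r}$ put
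$$[A,B,F]:=(W\circ AB^T)F .$$
Each column of this matrix is a sum of $r$ vectors $a\circ W(b\circ f)$, where $a,b,f$ are columns of $A,B,F$. Since $W\circ ab^T=\mathrm{diag}(a)W\mathrm{diag}(b)$,
$$\|W\circ AB^T\|\le C\|W\|\|A\|_{2,\infty}\|B\|_{2,\infty},\qquad \|[A,B,F]\|_F\le C\|W\|\|A\|_{2,\infty}\|B\|_F\|F\|_{2,\infty}.\tag{5}$$

To a symmetric $D$ we associate $X=DV$, which lies in $\mathcal X:=\{X:U^TX\text{ is symmetric}\}$. Write $X_\perp:=(I-UU^T)X$. On $\mathcal T$ this map is a bijection onto $\mathcal X$, with inverse $dD=XV^T+VX_\perp^T$. It carries $d\|D\|_F^2$ to
$$\|X\|_{\mathcal T}^2:=\|X\|_F^2+\|X_\perp\|_F^2 .$$
The operator $\mathcal P_{\mathcal T}\mathcal H_\Omega$ on $\mathcal T$ becomes
$$LX=\mathcal GX+[V,X_\perp,V],\qquad(\mathcal GX)_i=G_iX_i,\qquad G_i:=I-\frac1{pd}\sum_j\delta_{ij}V_jV_j^T .\tag{6}$$
Thus $L$ is self-adjoint for $\|\cdot\|_{\mathcal T}$, and operator norms on $\mathcal X$ refer to this norm. The starting point $X^0$ is $-V\Lambda$ for PGD and $V\mathrm{sign}(\Lambda)$ for the dual iteration.

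Let $S(y):=\{i:\|G_i\|\ge y\rho\}$. Let $S^*(y)$ consist of those $i$ for which $G_i$ has a unit eigenvector $a$, with eigenvalue of modulus at least $y\rho$, such that $|\langle a,X^0_i\rangle|\ge1/(2\kappa)$. Put $\nu(y):=J(y\rho)/J(\rho)$.

**Lemma 1.** *Fix $y>0$.*

*(i) We have $\varepsilon\sqrt\ell\le\rho\le C\varepsilon\sqrt\ell$. The number $\nu(y)$ lies between $y$ and $y^2$, and it tends to $y^2$ if $pd/\ell\to\infty$.*

*(ii) We have $\mathbb P(i\in S(y))=d^{-\nu(y)+o(1)}$.*

*(iii) If $y<1$, then w.h.p. $|S(y)|\le d^{1-y^2+o(1)}$ and $|S^*(y)|\ge d^{1-\nu(y)-o(1)}\ge1$.*

The following heuristic guides the proofs. The second term in (6) has norm $O(\varepsilon)=o(\rho)$, which suggests $X_i^t\approx G_i^tX_i^0$. About $d^{1-y^2}$ rows have $\|G_i\|\approx y\rho$, and they contribute $d^{1-y^2}(y\rho)^{2t}$ to $\|X^t\|_F^2$. This is largest at $y^2=t/\ell$, where the number of rows is $de^{-t}$. A perturbation bound in norm cannot justify the calculation, because these rows initially carry a polynomially small share of the error.

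By Lemma 1 and Fact 1 of Appendix B, there is a deterministic $\rho_0=(1+o(1))\rho$, with $\rho_0\ge\rho$, such that the event
$$\mathcal E:=\{\|W\|\le C\varepsilon,\ \max_i\|G_i\|\le\rho_0\}$$
holds w.h.p. We work on $\mathcal E$ throughout.

### 4.2 A norm for leave-one-out families

Let $W^{(m)}$ be $W$ with row and column $m$ set to zero, and let $W^{(0)}=W$. Define $\mathcal G^{(m)}$ and $L^{(m)}$ from $W^{(m)}$, using $G_i=\sum_jW_{ij}V_jV_j^T$. For $m\ge1$, the outputs of these operators vanish in row $m$, and $G_i-G_i^{(m)}=W_{im}V_mV_m^T$ for $i\ne m$. Each $L^{(m)}$ is self-adjoint, so (5) and (6) give
$$\|L^{(m)}\|\le\rho_0+C\varepsilon\le2\rho .\tag{7}$$

A *family* is a list $\mathbf A=(A,A^{(1)},\dots,A^{(d)})$ of random matrices with $d$ rows, in which $A^{(m)}$ depends only on $\{\delta_{ij}:i,j\neq m\}$. With $A^{(0)}=A$, define
$$\|\mathbf A\|_*:=\max_{m\ge1}\big(\|A-A^{(m)}\|_F+5|A^{(m)}_m|\big),\qquad \mathrm{rms}(\mathbf A):=\max_{m\ge0}\frac{\|A^{(m)}\|_F}{\sqrt d}.$$
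The weight $5$ matters only in Section 7. All of $\|A^{(m)}\|_{2,\infty}$ and $\mathrm{rms}(\mathbf A)$ are at most $2\|\mathbf A\|_*$. Operations on families act member by member, with $W^{(m)}$ used for member $m$.

**Lemma 2.** *Let $\mathbf A,\mathbf B,\mathbf F$ be families of $d\times r$ matrices, and let $\gamma\in[\ell^{-1/2},1]$ be deterministic. The following hold on $\mathcal E$, outside an event of probability $d^{-10}$.*

*(i) $\|(\mathcal G-\mathcal G^{(m)})A^{(m)}\|_F\le\|G_m\||A_m^{(m)}|+C\varepsilon\|\mathbf A\|_*$. Hence $\|\mathcal G\mathbf A\|_*\le(\rho_0+C\varepsilon)\|\mathbf A\|_*$.*

*(ii) $\|[\mathbf A,\mathbf B,\mathbf F]\|_*\le C\rho\|\mathbf A\|_*\|\mathbf F\|_*\big(\gamma\|\mathbf B\|_*+e^{1/\gamma}\mathrm{rms}(\mathbf B)\big)$. The same holds with $\mathbf B$ and $\mathbf F$ exchanged on the right.*

*(iii) $\|d^{-1}\mathbf A\mathbf B^T\mathbf F\|_*$ is at most the sum of $\|\mathbf A\|_*\mathrm{rms}(\mathbf B)\mathrm{rms}(\mathbf F)$ and its two cyclic permutations. In particular $\|\mathbf A_\perp\|_*\le C\|\mathbf A\|_*$.*

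### 4.3 Spectral filters

To see small spectral weights, we apply smooth functions of $L$ and bound the result row by row. Let $\mathsf T_k$ be the Chebyshev polynomials. Let $\mathfrak A$ be the space of functions $g(z)=\sum_{k\ge0}c_k\mathsf T_k(z/4)$ on $[-4,4]$ with
$$\|g\|_{\mathfrak A}:=\sum_k|c_k|e^{k^{4/5}}<\infty .$$
A *cutoff* is a fixed even function $\chi:[-4,4]\to[0,1]$ of Gevrey order $6/5$. By Fact 3, cutoffs belong to $\mathfrak A$. For $y>0$ and all $k\ge0$ they satisfy
$$\|z^k\chi\|_{\mathfrak A}\le Cy^k\ \text{ if }\operatorname{supp}\chi\subset\{|z|<y\},\qquad \|z^{-k}\chi\|_{\mathfrak A}\le Cy^{-k}\ \text{ if }\operatorname{supp}\chi\subset\{|z|>y\}.\tag{8}$$

**Lemma 3.** *Let $\mathbf X$ be a family with values in $\mathcal X$. On $\mathcal E$, outside an event of probability $d^{-10}$,*
$$\|g(L/\rho)X\|_{2,\infty}\le C\|g\|_{\mathfrak A}\|\mathbf X\|_*\qquad\text{for all }g\in\mathfrak A .$$

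The next lemma places the outer part of the spectrum on the exceptional rows.

**Lemma 4.** *Fix $0<y'<y$. On $\mathcal E$, for every $m\ge0$, each $X$ in the spectral subspace $\{|\lambda|\ge y\rho\}$ of $L^{(m)}$ satisfies $\|X_{S(y')^c}\|_F\le C\ell^{-1/2}\|X\|_F$. Hence $\|X\|_F^2\le2|S(y')|\,\|X\|_{2,\infty}^2$, and the subspace has dimension at most $r|S(y')|$.*

The last lemma says that an extreme row barely interacts with the slow modes of the other rows. Set $\alpha:=1/100$.

**Lemma 5.** *Fix $y_0\in(0,1)$ with $1-y_0^2<\alpha$. Let $\Theta_m$ be the spectral projection of $L^{(m)}$ onto $\{|\lambda|<y_0\rho\}$. Then $\Theta_m$ preserves row $m$. W.h.p., for all $m\in S(y_0)$ and $g\in\mathfrak A$,*
$$\|\Theta_m\,g(L/\rho)-g(L/\rho)\Theta_m\|\le Cd^{-1/7}\|g\|_{\mathfrak A}.$$

We also record a formula for the discrepancy. For $P\in\mathcal X$ put $z_j:=\langle V_m,(P_\perp)_j\rangle$. Row $m$ of $(L-L^{(m)})P$ is $G_mP_m+\sum_jW_{mj}z_jV_j$. Its row $j\ne m$ is $W_{mj}(\langle P_m,V_j\rangle+z_j)V_m$. Therefore
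$$\|(L-L^{(m)})P\|_{\mathcal T}\le C\rho|P_m|+C\Big|\sum_jW_{mj}z_jV_j\Big|+C\Big(\sum_jW_{mj}^2z_j^2\Big)^{1/2}.\tag{9}$$
The last two terms are always at most $C\varepsilon\|P\|_F$.

## 5 Proof of Theorem 1

**Proof outline.** Part 1 proves the upper bound for the first $\ell^2$ iterations, and Part 2 extends it to all times. Part 3 estimates the spectral components of the error. Part 4 deduces the lower bound.

It suffices to prove each statement with $o(1)$ replaced by an arbitrary fixed tolerance. We may therefore pass to a subsequence along which $\rho$ has a limit $\rho_\infty$.

### 5.1 Preliminaries

Run the iteration with each $W^{(m)}$ in place of $W$. This gives families $\mathbf D^t$, $\mathbf X^t=\mathbf D^tV$ and $\mathbf E^t=W\circ(d\mathbf D^t)$.

For a PGD iterate $M$, put $\Sigma:=U^TMU$. Set $Y:=X_\perp\Sigma^{-1}$ if $\sigma_{\min}(\Sigma)\ge1/(2\kappa)$, and $Y:=0$ otherwise. In the first case $M$ has rank exactly $r$, so $dM=(V+Y)\Sigma(V+Y)^T$. Expanding gives
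$$dD=XV^T+(V+Y)X_\perp^T .\tag{10}$$
This also holds at $t=0$, where $X_\perp^0=Y^0=0$. We always have $\|X\|_{2,\infty}\le d\|D\|_\infty$. When (10) holds and $\|Y\|_{2,\infty}\le C$,
$$d\|D\|_\infty\asymp\|X\|_{2,\infty},\qquad\sqrt d\,\|D\|_F\asymp\|X\|_F .\tag{11}$$

We have $M^{t+1}=\mathcal P_r(M^*+E^t)$. The residual $E^t-D^{t+1}$ annihilates the range of $M^{t+1}$, and hence $V+Y^{t+1}$. Using (10) at times $t$ and $t+1$, together with $V^TY^{t+1}=0$, we obtain
$$X^{t+1}=LX^t+R^t,\tag{12}$$
$$R^t=[Y^t,X^t_\perp,V]+[X^t,V,Y^{t+1}]+[V+Y^t,X_\perp^t,Y^{t+1}]-\tfrac1d(V+Y^{t+1})(X_\perp^{t+1})^TY^{t+1}.\tag{13}$$
We take (12) as the definition of the family $\mathbf R^t$, which thus has values in $\mathcal X$.

The same formulas hold with $Y=R=0$ for the linear iteration (2), started from either $Z^0$ or $-M^*$. The arguments below cover these cases too.

### 5.2 Part 1: Induction

Let $t_0:=\lceil\ell^2\rceil$ in case (a). In case (b), let $t_0$ be any fixed integer. Put
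$$\gamma:=(\log\ell)^{-1/2},\qquad\rho_+:=\rho_0+\sqrt\gamma\,\rho,\qquad n_t:=\|\mathbf X^t\|_*,\qquad b_t:=n_0\rho_+^t .$$
Then $b_t\le C$ for $t\le t_0$, and Lemma 1(i) gives $e^{1/\gamma}\varepsilon\le\gamma\rho$ for large $d$. A union bound covers all the uses of Lemma 2 below.

The induction hypothesis is that (10) holds for every member at time $t$, and that
$$n_t\le b_t,\qquad\|\mathbf Y^t\|_*\le Cb_t,\qquad\mathrm{rms}(\mathbf X^t_\perp)\le C\varepsilon b_t/\rho .\tag{14}$$
This is immediate for $t=0$.

**Operator norm bound.** By (5) and (10), every member satisfies $\|E^t\|\le C\varepsilon b_t$. Since $M^*$ has rank $r$, we get $\|D^{t+1}\|\le2\|E^t\|=o(1)$. Hence $\sigma_{\min}(\Sigma)\ge1/(2\kappa)$ and (10) holds at time $t+1$. Moreover,
$$\mathrm{rms}(\mathbf X_\perp^{t+1})+\mathrm{rms}(\mathbf Y^{t+1})\le C\varepsilon b_t,\qquad\|\mathbf X_\perp^{t+1}\|_*+\|\mathbf Y^{t+1}\|_*\le Cn_{t+1}.\tag{15}$$
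The last bound follows from Lemma 2(iii), from $\|\Sigma-\Sigma^{(m)}\|\le d^{-1/2}\|X-X^{(m)}\|_F$, and from $\mathrm{rms}(\mathbf X_\perp^{t+1})\le1$. Its constant does not depend on those in (14), so the constants do not grow with $t$.

**Off-diagonal and remainder bounds.** Lemma 2(ii) and (14) give
$$\|[V,\mathbf X_\perp^t,V]\|_*\le C\gamma\rho b_t .\tag{16}$$
They also bound the first term of (13) by $C\gamma\rho b_t^2$. For the next two terms we use the rms of $\mathbf Y^{t+1}$, which gives the bound $C\rho b_t(\gamma n_{t+1}+e^{1/\gamma}\varepsilon b_t)$. By Lemma 2(iii), the last term is at most $C\varepsilon b_tn_{t+1}$. Altogether,
$$\|\mathbf R^t\|_*\le C\gamma\rho\,b_t(b_t+n_{t+1}).\tag{17}$$

**Completing the induction.** By Lemma 2(i), (16) and (17),
$$n_{t+1}\le(\rho_0+C\gamma\rho)b_t+C\gamma\rho\,n_{t+1}.$$
Thus $n_{t+1}\le\rho_+b_t$ for large $d$. With (15), this proves (14) at time $t+1$.

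We record two consequences of (16) and (17):
$$\|\mathbf R^t\|_*\le o(\rho)\,\rho_+^{2t}\quad(t<t_0),\qquad\quad\|X^t-\mathcal G^tX^0\|_{2,\infty}=o(\rho^t)\quad(t\text{ fixed}).\tag{18}$$

### 5.3 Part 2: All later iterations

Assume $\rho\le1-\zeta$. Then $\|X^{t_0}\|_{\mathcal T}\le C\sqrt d\,\rho_+^{t_0}\le d^{-3}$.

Suppose that (10) holds at time $t$ and $\|X^t\|_{\mathcal T}\le d^{-3}$. By (5), $\|D^{t+1}\|\le2\|E^t\|\le C\|X^t\|_F$. So (10) persists, and $\|Y^{t+1}\|_F\le C\sqrt d\|X^t\|_F$. Since
$$R^t=[Y^t,X_\perp^t,V]+(E^t-D^{t+1})Y^{t+1},$$
we get $\|R^t\|_{\mathcal T}\le C\sqrt d\|X^t\|_F^2$. With (7), this yields $\|X^{t+1}\|_{\mathcal T}\le\rho_+\|X^t\|_{\mathcal T}$.

Hence $\|X^t\|_{\mathcal T}\le C\sqrt d\,\rho_+^t$ for all $t\ge t_0$. Now multiply $\rho_+$ by $e^{2/\ell}=1+o(1)$, which gains a factor $d^2$ when $t\ge t_0$. We obtain
$$\|X^t\|_{\mathcal T}\le\rho_+^t,\qquad\|R^t\|_{\mathcal T}\le d^{-2}\rho_+^{2t}\qquad(t\ge t_0).\tag{19}$$
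Together with (11) and (14), this proves the upper bound in (a).

### 5.4 Part 3: Spectral components of the error

Apply Lemma 3 to $X^0$ and to $\mathbf R^s$ for $s<t_0$, and use (19) for larger $s$. W.h.p., for all $s\ge0$ and $g\in\mathfrak A$,
$$\|g(L/\rho)X^0\|_{2,\infty}\le C\|g\|_{\mathfrak A},\qquad\|g(L/\rho)R^s\|_{2,\infty}\le o(\rho)\rho_+^{2s}\|g\|_{\mathfrak A}.\tag{20}$$
Fix $y>\rho_\infty$, so that $\sum_s(\rho_+^2/y\rho)^s\le C$. We apply (8) and (20) to the expansion
$$X^t=L^tX^0+\sum_{s<t}L^{t-1-s}R^s .$$

If $\chi$ is a cutoff supported in $\{|z|<y\}$, this gives
$$\|\chi(L/\rho)X^t\|_{2,\infty}\le C(y\rho)^t\qquad\text{for all }t.\tag{21}$$

If instead $\chi$ is supported in $\{|z|>y\}$, put $Q^t:=\rho^{-t}(z^{-t}\chi)(L/\rho)X^t$. Then
$$\|Q^t-\chi(L/\rho)X^0\|_{2,\infty}\le\sum_sC(y\rho)^{-s-1}o(\rho)\rho_+^{2s}=o(1).$$
For a fixed polynomial $g$, the linear case of (18) gives $\|g(L/\rho)X^0-g(\mathcal G/\rho)X^0\|_{2,\infty}=o(1)$. Polynomials are dense in $\mathfrak A$, so (20) extends this to $\chi$. Thus
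$$Q_i^t=\chi(G_i/\rho)X_i^0+o(1)\qquad\text{uniformly in }i\text{ and }t.\tag{22}$$

Suppose also that $\chi=1$ on $\{|z|\ge y'\}$. Then $|Q^t_i|\ge1/(3\kappa)$ for all $i\in S^*(y')$. Since $\|Q^t\|_{\mathcal T}\le(y\rho)^{-t}\|X^t\|_{\mathcal T}$, we conclude that
$$\|X^t\|_F^2\ge c\,|S^*(y')|\,(y\rho)^{2t}\qquad\text{for all }t,\text{ whenever }\rho_\infty<y<y'<1.\tag{23}$$

**Proof of (b).** The condition $y>\rho_\infty$ served only to sum the remainders, which vanish for the dual iteration. For that iteration (23) therefore holds for all $0<y<y'<1$, whatever the value of $\rho$. Taking $y>1/(1+\zeta)$ proves divergence.

For PGD, fix $t\ge1$ and choose $y<1$ with $y^t\ge3/4$. Apply (18) at an index in $S^*(y)$. W.h.p. $d\|D^t\|_\infty\ge\rho^t/(4\kappa)$, while $\|M^t\|\le2$. Hence
$$\mu(M^t)\ge\frac{d\|M^t\|_\infty}{r\|M^t\|}\ge\frac{\rho^t/(4\kappa)-\mu r}{2r}.$$
Since $t$ is arbitrary, (b) follows.

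### 5.5 Part 4: The entrywise lower bound

Return to case (a) and fix $y\in(\rho_\infty,1)$. It suffices to show that w.h.p. $\|X^t\|_{2,\infty}\ge(y\rho)^t/(4\kappa)$ for all $t$.

For bounded $t$, use (18) at an index in $S^*(y)$. For $t\ge K\ell$, with $K$ a large constant, use (23) with $\sqrt y$ in place of $y$, together with $\|X\|_{2,\infty}\ge d^{-1/2}\|X\|_F$.

In the remaining range we must exclude cancellation between modes. Choose $y<y_0<y_1<y_2<y_3<y_4<1$ with $1-y_0^2<\alpha$ and $y_0^{-K\ell}\le d^\alpha$. Take a cutoff $\chi$ supported in $\{|z|>y_1\}$, with $1-\chi$ supported in $\{|z|<y_2\}$. Put $P:=\chi(L/\rho)X^t$. By (21), the upper bound already proved, and Lemmas 1 and 4,
$$\|X^t-P\|_{2,\infty}\le C(y_2\rho)^t,\qquad\|P\|_{\mathcal T}\le d^\alpha\rho^t\qquad(t\le K\ell).\tag{24}$$
Pick $m\in S^*(y_4)$ and write $\Theta=\Theta_m$.

**The matrix $\Theta P$ is large.** Let $\chi_1$ be a cutoff supported in $\{|z|>y_3\}$ and equal to $1$ on $\{|z|\ge y_4\}$. Put $g:=z^{-t}\chi_1$, so that $\|g\|_{\mathfrak A}\le Cd^\alpha$. By (22), row $m$ of $g(L/\rho)P=g(L/\rho)X^t$ has norm at least $\rho^t/(3\kappa)$. Since $\Theta$ preserves this row, Lemma 5 gives
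$$\frac{\rho^t}{3\kappa}\le\|\Theta g(L/\rho)P\|_{\mathcal T}\le y_3^{-t}\|\Theta P\|_{\mathcal T}+Cd^{2\alpha-1/7}\rho^t .$$
Thus $\|\Theta P\|_{\mathcal T}\ge c(y_3\rho)^t\ge cd^{-\alpha}\rho^t$.

**Row $m$ carries a constant share of it.** Let $\chi_2$ be a cutoff supported in $\{|z|>y_1\}$ and equal to $1$ on $\operatorname{supp}\chi$. Then $\chi_2(L/\rho)P=P$. By Lemma 5 and (24), $\chi_2(L/\rho)\Theta P$ differs from $\Theta P$ by $o(\|\Theta P\|_{\mathcal T})$. Hence
$$\|L\Theta P\|_{\mathcal T}\ge(y_1-o(1))\rho\|\Theta P\|_{\mathcal T},\qquad\text{whereas}\qquad\|L^{(m)}\Theta P\|_{\mathcal T}\le y_0\rho\|\Theta P\|_{\mathcal T}.$$
By (9), the difference is at most $C\rho|P_m|+C\varepsilon\|\Theta P\|_{\mathcal T}$. So $|P_m|\ge c(y_3\rho)^t$.

By (24), $|X_m^t|\ge c(y_3\rho)^t-C(y_2\rho)^t$. This is at least $(y\rho)^t$ once $t$ exceeds a constant, which completes the proof. ∎

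## 6 Proof of Theorem 2

### 6.1 The dominant spectral band

Fix $h>0$ and $0\le y<y'$ with $y'>\rho_\infty$. Take a cutoff equal to $1$ on $\{y\le|z|\le y'\}$ and supported in a small neighborhood of this set. Apply (21) and then, if $y>0$, Lemmas 4 and 1. W.h.p., for all $t$, the component of $X^t$ in the band $y\rho\le|\lambda|\le y'\rho$ has squared norm at most
$$d^{1-y^2+h}\big((y'+h)\rho\big)^{2t}.\tag{25}$$

Write $t=\tau\ell$ and put
$$\Phi_\tau(y):=2\tau\log y+1-y^2,\qquad y_\tau:=\min\{\sqrt\tau,1\}.$$
On $(0,1]$ we have $\Phi_\tau(y)\le\Phi_\tau(y_\tau)-(y-y_\tau)^2$. Also $\Phi_\tau(y_\tau)\ge\Phi_\tau(1)=0$.

First consider the times in the theorem for which $\tau$ lies in a fixed interval $[\tau_0,K]$, with $\tau_0>0$. All thresholds below can be rounded to a fixed finite grid, so the estimates are uniform in $t$.

By (23) and Lemma 1, $\|X^t\|_F^2\ge\rho^{2t}d^{\Phi_\tau(y_\tau)-o(1)}$. In case (a) this uses $\rho_\infty=0$ and $\nu(y)\to y^2$. In case (b) we have $y_\tau=1$, and we need only that $S^*(y')$ is nonempty for $y'<1$.

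For the upper bound, cover $[0,1+h]$ by $[0,\rho_\infty+h]$ and bands of width at most $h$. After division by $\rho^{2t}$, the first band has exponent $1+h+2\tau\log(\rho_\infty+2h)$ in (25). This is below $-1/4$ for small $h$, either because $\rho_\infty=0$ or because $\rho^t\le d^{-2/3}$. A later band starting at $y$ has exponent at most $\Phi_\tau(\min\{y+2h,1\})+O(h)$. Letting $h$ be small gives
$$\|X^t\|_F^2=\rho^{2t}d^{\Phi_\tau(y_\tau)+o(1)}.\tag{26}$$
It also shows that, for every fixed small $\xi>0$,
$$\text{the component of }X^t\text{ with }\big||\lambda|/\rho-y_\tau\big|>\xi\text{ has norm }o(\|X^t\|_F).\tag{27}$$

Statement (27) also holds for all $\tau\ge5/\xi$. Indeed, (25) bounds the squared norm of that component by $d^2((1-\xi/2)\rho)^{2t}$, while (23) gives $\|X^t\|_F^2\ge c((1-\xi/4)\rho)^{2t}$. So (27) holds for all $\tau\ge\tau_0$.

### 6.2 Counting rows

By (27) and Lemmas 4 and 1, all but $o(1)$ of the mass of $X^t$ lies on $S(y_\tau-2\xi)$. This set has at most $d^{1-y_\tau^2+7\xi}$ elements.

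For the converse in case (a), take a cutoff equal to $1$ on $\{|z|\le y_\tau+\xi\}$ and supported in $\{|z|<y_\tau+2\xi\}$. By (27) and (21), $X^t$ is within $o(\|X^t\|_F)$ of a matrix whose squared row norms are at most
$$C\big((y_\tau+3\xi)\rho\big)^{2t}\le d^{-(1-\tau)+6\xi+o(1)}\|X^t\|_F^2 .$$
Here we used (26). Hence every set of $d^{1-\tau-7\xi}$ rows carries a fraction $o(1)$ of the mass.

For $\tau\le\tau_0$, (23) gives $\|X^t\|_F^2\ge\rho^{2t}d^{\Phi_{\tau_0}(\sqrt{\tau_0})-o(1)}$, and Theorem 1 gives $\|X^t\|_{2,\infty}\le d^{o(1)}\rho^t$. Since $\Phi_{\tau_0}(\sqrt{\tau_0})\to1$ as $\tau_0\to0$, both (26) and the row count extend to this range.

### 6.3 Returning to the error matrix

Let $|S|=o(d)$. By (10),
$$\sqrt d\,\|D_S\|_F\le\|X_S\|_F+o(\|X\|_F).$$
So a set that is negligible for $X$ is negligible for $D$.

Conversely, suppose $\|X_{S^c}\|_F=o(\|X\|_F)$. Since $\|U_S\|_F=o(1)$, we have $\|U^TX\|_F=o(\|X\|_F)$, and therefore $\|(X_\perp)_{S^c}\|_F=o(\|X\|_F)$. By (10) and (11), the $S^c\times S^c$ block of $D$ has norm $o(\|D\|_F)$. Letting $\xi\to0$ proves both formulas for $N_\beta$.

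The Frobenius formula in (a) follows from (11) and (26). In (b), localization gives $\|X^t\|_F=d^{o(1)}\|X^t\|_{2,\infty}$, so the formula follows from Theorem 1.

In case (b), (18), (19) and Theorem 1 also give
$$\|R^t\|_F/\|X^t\|_F\le C\sqrt d\,(\rho_+^2/\rho_-)^t=o(1).$$
Hence $\|X^{t+1}\|_{\mathcal T}\le(1-\zeta/2)\|X^t\|_{\mathcal T}$, and so $\|D^{t+1}-D^t\|_F\ge c(\|D^t\|_F+\|D^{t+1}\|_F)$. The difference is therefore also concentrated on $d^{o(1)}$ rows and columns.

Finally, a symmetric $A$ of rank at most $2r$ satisfies $|A_i|^2\le(2r\mu(A)/d)\|A\|_F^2$. Thus $\mu(A)\ge\beta d/(4rN_\beta(A))$, which proves the last two claims. ∎

## 7 Proof of Theorem 3

Put $\theta:=2/e$ and $q:=1-\theta$, and note that $2q<1$. The iteration is
$$M^{t+1}=\mathcal P_r(M^*+qD^t+\theta E^t).$$

**The diagonal part.** The matrix $I-G_i$ has mean $I$ and is a sum of independent positive semidefinite terms of norm at most $1/((1+\zeta)\ell)$. We have $\psi(-1)=\psi(e-1)=1$. By Fact 2 and a union bound, w.h.p. every $I-G_i$ has its spectrum in $[c,e-c]$. Hence
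$$\|qI+\theta G_i\|=\|I-\theta(I-G_i)\|\le\sigma$$
for a constant $\sigma\in(2q,1)$. Moreover $\theta\|G_m\|\le\theta(e-1)<5q$, so $\theta\|G_m\|+5q\le5\sigma$. Lemma 2(i) now gives
$$\|(q+\theta\mathcal G)\mathbf X\|_*\le(\sigma+C\varepsilon)\|\mathbf X\|_*.\tag{28}$$
By (5) and (6), we also have $\|q+\theta L\|\le\sigma+C\varepsilon$.

**Operator norm bound.** Fix $\bar\sigma\in(\sigma,1)$ and put $b_t:=n_0\bar\sigma^t$. Assume that (10) and (14) hold up to a time $t<\lceil\ell^2\rceil$. Let $e_s$ be the maximum of $\|M^s-(1-q^s)M^*\|$ over the family. The matrix projected at step $s$ is
$$(1-q^{s+1})M^*+q\big(M^s-(1-q^s)M^*\big)+\theta E^s .$$
Thus $e_0=0$ and $e_{s+1}\le2qe_s+C\varepsilon b_s$. Since $2q<\bar\sigma$, we get $e_{t+1}\le C\varepsilon b_t$. At time $t+1$ we therefore have $\sigma_{\min}(\Sigma)\ge\theta/\kappa-o(1)>1/(2\kappa)$. As $X_\perp=(I-UU^T)MV$, both (10) and (15) follow as before.

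**Completing the induction.** The residual $qD^t+\theta E^t-D^{t+1}$ annihilates $V+Y^{t+1}$. Hence $X^{t+1}=(q+\theta L)X^t+R^t$. Here $R^t$ is given by (13) with its first three terms multiplied by $\theta$, plus the new term
$$qD^tY^{t+1}=\tfrac qd(V+Y^t)(X_\perp^t)^TY^{t+1}.$$
By Lemma 2(iii), (14) and (15), the new term has norm $o(1)(b_t+n_{t+1})$. The estimates (16) and (17) for the other terms used only (14) and (15). With (28), we obtain
$$n_{t+1}\le(\sigma+o(1))b_t+o(1)\,n_{t+1},$$
and so $n_{t+1}\le b_{t+1}$.

After $\lceil\ell^2\rceil$ steps, $\|X^t\|_{\mathcal T}\le d^{-3}$. From then on, as in Section 5.3, we have $\|D^{t+1}\|\le2\|qD^t+\theta E^t\|\le C\|X^t\|_F$ and $\|R^t\|_{\mathcal T}\le C\sqrt d\|X^t\|_F^2$. Each later step thus contracts $\|X^t\|_{\mathcal T}$ by the factor $\bar\sigma$. A slight increase of $\bar\sigma$ absorbs the factor $\sqrt d$ between the two norms, and (11) completes the proof. ∎

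## Appendix A. Proof of Lemmas in Section 4

### A.1 Proof of Lemma 1 and of (4)

For a unit vector $a$, the numbers $w_j:=\langle V_j,a\rangle^2$ lie in $[0,\mu r]$ and have average $1$. Let $\Psi_a(s):=\frac1d\sum_j\phi(sw_j)$, with Legendre transform $J_a$.

**Part (i).** For $s\ge0$, convexity gives $\phi(s)\le\Psi_a(s)\le\phi(\mu rs)/(\mu r)$. This proves the bounds on $J$ in (4).

For $0<y\le1$ we have $\Psi_a(ys)\le y^2\Psi_a(s)$, and $J_a$ is convex. Hence
$$y^2J_a(x)\le J_a(yx)\le yJ_a(x),\tag{29}$$
and the same holds for $J$. So $J$ is continuous and strictly increasing, $\rho$ is well defined, and $\nu(y)$ lies between $y$ and $y^2$.

The bounds on $\rho$ follow from $\psi/(\mu r)\le J\le\psi$, from $\psi(x)\le x^2/2$, and from $pd\ge\ell$. Finally, $\Psi_a(s)=(1+O(s))\frac{s^2}{2d}\sum_jw_j^2$ gives $J(x)\sim x^2/(2m_4)$ as $x\to0$. This proves the remaining claims in (i) and (4).

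**Part (ii).** Put $n:=pd/(1-p)$ and $\xi_a:=-a^TG_ia=\frac1{pd}\sum_j(\delta_{ij}-p)w_j$. Uniformly in $a$ and $|s|\le C\rho$,
$$\log\mathbb Ee^{ns\xi_a}=\sum_j\Big[\log\big(1+p(e^{sw_j/(1-p)}-1)\big)-\frac{psw_j}{1-p}\Big]=(1+o(1))\,n\Psi_a(s).\tag{30}$$
To see this, expand in $p$ when $p\le d^{-1/2}$. Otherwise $\rho\to0$, and we expand in $s$.

Let $x=y\rho$. The maximizer $s$ in $J_a(x)$ satisfies $s\le x$, because $\Psi_a'(s)\ge s$. Since $\Psi_a(-s)\le\Psi_a(s)$, Chernoff's bound gives
$$\mathbb P(|\xi_a|\ge x)\le e^{-nJ(x)+o(\ell)}.$$
We have $\|G_i\|\le(1-2h)^{-1}\max|\xi_a|$ over an $h$-net of the sphere, whose size is constant. As $nJ(x)=\nu(y)\ell$, the upper bound in (ii) follows from (29) on letting $h\to0$.

For the lower bound, take $a$ with $J_a(x)=J(x)$, and take $s$ with $\Psi_a'(s)=(1+h)x$. Tilt the law by $e^{ns\xi_a}$. The indicators remain independent, with means $p+(1+o(1))p(e^{sw_j}-1)$. So $\xi_a$ has mean $(1+h+o(1))x$ and variance $O(\varepsilon^2)=o(x^2)$. It lies in $[x,(1+2h)x]$ with tilted probability at least $1/2$. Undoing the tilt and using (29) and (30) gives
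$$\mathbb P(\xi_a\ge x)\ge e^{-nJ(x)-O(h\ell)-o(\ell)}.$$

**Part (iii).** The bound on $|S(y)|$ is Markov's inequality.

For any unit $a$, the numbers $\langle a,X_i^0\rangle^2$ are at most $\mu r$ and have average at least $\kappa^{-2}$. Hence at least $cd$ of them are at least $1/(4\kappa^2)$. All the $G_i$ have the law of one random matrix $G$. Taking $a$ to be an eigenvector of $G$ with eigenvalue of largest modulus, we get
$$\mathbb E|S^*(y)|\ge cd\,\mathbb P(\|G\|\ge y\rho)=d^{1-\nu(y)-o(1)}.$$

The indicator of $i\in S^*(y)$ depends only on row $i$ of $\Omega$, and each independent variable lies in at most two rows. Each nonconstant component of the Hoeffding decomposition therefore occurs in at most two indicators. So $\operatorname{Var}|S^*(y)|\le2\,\mathbb E|S^*(y)|$, and Chebyshev's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

For (i), row $m$ of $(\mathcal G-\mathcal G^{(m)})A^{(m)}$ is $G_mA_m^{(m)}$. The other rows are $W_{im}V_mV_m^TA_i^{(m)}$, and each column of $W$ has norm at most $C\varepsilon$. For the second claim, add $\|\mathcal G(A-A^{(m)})\|_F\le\rho_0\|A-A^{(m)}\|_F$.

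For (ii), telescoping shows that families of vectors satisfy
$$\|\mathbf b\circ\mathbf f\|_*\le C\|\mathbf b\|_*\|\mathbf f\|_*,\qquad\mathrm{rms}(\mathbf b\circ\mathbf f)\le2\,\mathrm{rms}(\mathbf b)\|\mathbf f\|_* .$$
It therefore suffices to prove $\|W\mathbf b\|_*\le C\rho(\gamma\|\mathbf b\|_*+e^{1/\gamma}\mathrm{rms}(\mathbf b))$. Write
$$Wb-W^{(m)}b^{(m)}=W(b-b^{(m)})+(W-W^{(m)})b^{(m)} .$$
The first term has norm at most $C\varepsilon\|\mathbf b\|_*\le C\gamma\rho\|\mathbf b\|_*$. So does the second term outside coordinate $m$. Its coordinate $m$ is $\sum_jW_{mj}b_j^{(m)}$, which Lemma 6 bounds conditionally on $b^{(m)}$.

Part (iii) follows by telescoping, since the Frobenius norm is submultiplicative. ∎

### A.3 Proof of Lemma 3

Let $\tilde L^{(m)}:=L^{(m)}/(4\rho)$, which has norm at most $1/2$ by (7). Consider the families $P_k^{(m)}:=\mathsf T_k(\tilde L^{(m)})X^{(m)}$, where $k$ now denotes the degree. Put $a_k:=\|\mathbf P_k\|_*$. Self-adjointness gives $\mathrm{rms}(\mathbf P_k)\le Ca_0$. Row $m$ of $P_k^{(m)}$ is $\mathsf T_k(0)X_m^{(m)}$, whose norm is at most $a_0$.

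Let $F_j:=(\tilde L-\tilde L^{(m)})P_j^{(m)}$, and let $\mathsf U_k$ be the Chebyshev polynomials of the second kind. The three-term recurrence gives
$$P_k-P_k^{(m)}=\mathsf T_k(\tilde L)(X-X^{(m)})+\mathsf U_{k-1}(\tilde L)F_0+2\sum_{j=1}^{k-1}\mathsf U_{k-1-j}(\tilde L)F_j .\tag{31}$$
On $[-1/2,1/2]$ we have $|\mathsf U_k|\le2/\sqrt3$.

Fix $1\le k\le\ell^2$ and set $\gamma:=k^{-1/4}\ge\ell^{-1/2}$. By (9) and Lemma 6, $\|F_j\|_{\mathcal T}\le C(\gamma a_j+e^{1/\gamma}a_0)$. A union bound covers all $m$ and all $j<k\le\ell^2$. Therefore, for $i\le k$,
$$a_i\le Cke^{1/\gamma}a_0+C\gamma\sum_{j<i}a_j .$$
The discrete Grönwall inequality gives $a_k\le Cke^{1/\gamma+C\gamma k}a_0\le Ce^{k^{4/5}}a_0$.

For $k>\ell^2$, we simply use $\|P_k\|_{2,\infty}\le\|P_k\|_F\le C\sqrt d\,a_0\le Ce^{k^{4/5}}a_0$. Summing against the coefficients of $g$ proves the lemma. ∎

### A.4 Proof of Lemma 4

Let $s$ be the maximum of $\|X_{S(y')^c}\|_F$ over the unit $\|\cdot\|_{\mathcal T}$-ball of the subspace. Any $X$ in this ball equals $L^{(m)}X'$, where $X'$ is in the subspace and $\|X'\|_{\mathcal T}\le1/(y\rho)$. By (5) and (6),
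$$\|X_{S(y')^c}\|_F\le y'\rho\,\|X'_{S(y')^c}\|_F+C\varepsilon\|X'\|_F .$$
Thus $s\le(y'/y)s+C\varepsilon/\rho$, and so $s\le C\ell^{-1/2}$. In particular, restriction to the rows in $S(y')$ keeps at least half of the squared norm. It is therefore injective on the subspace. ∎

### A.5 Proof of Lemma 5

The range of $I-\Theta_m$ lies in the range of $L^{(m)}$, so its elements vanish in row $m$. Thus $\Theta_m$ preserves that row.

Choose $y'<y_0$ with $1-y'^2<\alpha$. By Lemmas 1 and 4, w.h.p. every $I-\Theta_m$ has rank at most $d^\alpha$. Choose an orthonormal basis of its range as a function of $W^{(m)}$. For each basis element, the vector $z$ in (9) is independent of row $m$ of $\Omega$ and satisfies $|z|\le C$.

Let $B_m$ be the set of $j$ such that $|z_j|>d^{-1/3}$ for some basis element. Take $B_m$ to be empty if the rank exceeds $d^\alpha$. Then $|B_m|\le Cd^{2/3+\alpha}$.

By Lemma 6 with $\gamma=1$, the coordinates outside $B_m$ contribute at most $C\rho d^{-1/3}$ to (9). By Cauchy–Schwarz, those in $B_m$ contribute at most $C\omega_m$, where $\omega_m^2:=\sum_{j\in B_m}W_{mj}^2$.

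Removing one summand changes $G_m$ by $O(\varepsilon^2)=o(\rho)$. Independence and Lemma 1(ii) then give
$$\mathbb E\big[W_{mj}^2\mathbf 1\{m\in S(y_0)\}\big]\le\mathbb E[W_{mj}^2]\,\mathbb P(m\in S(y'))\le\varepsilon^2d^{\alpha-2}.$$
Since $B_m$ is independent of row $m$, it follows that $\mathbb E\sum_{m\in S(y_0)}\omega_m^2\le C\varepsilon^2d^{2\alpha-1/3}$. By Markov's inequality, w.h.p. $\omega_m\le\varepsilon d^{3\alpha/2-1/6}$ for every $m\in S(y_0)$. Summing squares over the basis,
$$\|(L-L^{(m)})(I-\Theta_m)\|\le C\rho d^{2\alpha-1/6}\le\rho d^{-1/7}.$$

All these operators are self-adjoint, and $L^{(m)}$ commutes with $\Theta_m$. So $\Gamma:=\tilde L\Theta_m-\Theta_m\tilde L$ has norm at most $d^{-1/7}$. The commutators of $\mathsf T_k(\tilde L)$ with $\Theta_m$ obey the recurrence behind (31), with initial value zero and $F_j=\Gamma\,\mathsf T_j(\tilde L)$. Their norms are therefore at most $Ckd^{-1/7}$. Summing against the coefficients of $g$ finishes the proof. ∎

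## Appendix B. Auxiliary lemmas

### B.1 Standard results

**Fact 1** ([15, Theorem 5.2]). If $pd\ge\log d$, the centered adjacency matrix of the Erdős–Rényi graph $G(d,p)$ has norm at most $C\sqrt{pd}$ w.h.p. Including the diagonal changes the norm by at most $1$, so $\|W\|\le C\varepsilon$ w.h.p.

**Fact 2** (Matrix Chernoff [18, Theorem 1.1]). Let $A$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, with $\mathbb EA=I$. Then
$$\mathbb P(\lambda_{\max}(A)\ge1+x)\le re^{-\psi(x)/R}\quad(x\ge0),\qquad\mathbb P(\lambda_{\min}(A)\le1-x)\le re^{-\psi(-x)/R}\quad(0\le x\le1).$$

**Fact 3** ([11, 17]). Under $z=4\cos\vartheta$, the space $\mathfrak A$ is the even part of the Banach algebra of Fourier series that are absolutely summable with weight $e^{|k|^{4/5}}$. This weight is submultiplicative and subexponential, so $\|g^k\|_{\mathfrak A}^{1/k}\to\sup|g|$ for every $g\in\mathfrak A$.

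Periodic functions of Gevrey order $6/5$ have Fourier coefficients $O(e^{-c|k|^{5/6}})$, so this Gevrey class lies in $\mathfrak A$. It contains functions with values in $[0,1]$ that equal $1$ on a given compact set and are supported in a given neighborhood of it. It is closed under multiplication by functions analytic near the support.

To deduce (8), take a cutoff $\tilde\chi$ equal to $1$ on $\operatorname{supp}\chi$ and supported in the same open set. Then $z^{\pm k}\chi=\chi\,(z^{\pm1}\tilde\chi)^k$, and $\sup|z^{\pm1}\tilde\chi|<y^{\pm1}$.

### B.2 A concentration bound

**Lemma 6.** *For deterministic $b\in\mathbb R^d$, $\gamma\in(0,1]$ and $m$, with probability at least $1-2d^{-20}$,*
$$\Big|\sum_jW_{mj}b_j\Big|\le21\rho\,\big(\gamma\|b\|_\infty+e^{1/\gamma}|b|/\sqrt d\big).$$

*Proof.* Let $u$ be the quantity in parentheses. Put $\omega:=\varepsilon\sqrt\ell\le\min\{1,\rho\}$ and $s:=\ell/(\omega u)$. Since $\phi(x)\le x^2e^x$ for $x\ge0$,
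$$\log\mathbb Ee^{\pm s\sum_jW_{mj}b_j}\le\sum_jp\,\phi\Big(\frac{s|b_j|}{pd}\Big)\le\frac{\ell|b|^2}{du^2}\,e^{\omega\|b\|_\infty/u}\le\ell e^{-2/\gamma}e^{1/\gamma}\le\ell .$$
Apply Markov's inequality at the level $21\omega u$. ∎
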